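# A Square-Root Law for Truthful Quickest Detection from Quantum Decision Makers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the human-sensor system of Snow, Krishnamurthy and Sadler, a quickest detector sends its belief to a sensor. The sensor shows an updated posterior to a human modeled by a Lindblad equation, and the detector sees only the human's action. We determine how far the delay can be reduced when the detector may commit to any messages, provided each is a correct conditional probability and is seen only by the current sensor and human. We assume a finite sensor alphabet with positive likelihoods and fixed, nondegenerate psychological parameters. As the change rate $\varepsilon$ tends to zero, the least delay at false alarm probability $\beta$ is $(1+o(1))(1-\beta)G\varepsilon^{-1/2}$, with a variational formula for $G$. The original protocol has delay of order $\varepsilon^{-2/3}$, and the lower bound previously given for it is logarithmic. Our asymptotically optimal detector withholds information and postpones its alarm long after it is nearly certain of the change. We show that both features are needed to improve the exponent $2/3$.

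**Index Terms:** Quickest Change Detection, Quantum Decision Making, Information Design, Human-Sensor Interface

## I. Introduction

This paper studies the limits of the human-sensor system of Snow, Krishnamurthy and Sadler [1]. A state changes at a geometric time of mean $1/\varepsilon$, and a detector must infer the change from human decisions that follow the open quantum model of [2]. Two conclusions of [1] are that the optimal detector stops at a single belief threshold, and that its cost is at least that of a classical detector [3] reading the sensor directly.

The detector in [1] also influences its own observations. Its belief becomes the prior behind the recommendation shown to the next human. When changes are rare this prior is usually small, so the recommendation hardly responds to the measurement and the human's action reveals little.

The detector could avoid this by lying. If it always reported probability $1/2$, the actions would be conditionally i.i.d. and the delay would be $O(\log(1/\varepsilon))$. However, the number shown to the human would then cease to be a posterior probability, which is what the decision model takes it to be. We ask for the least delay among all protocols that keep this number correct.

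### A. Human-Sensor Detection with Truthful Messages

Call a protocol *truthful* if, at every time, the probability of a change given the current message $m$ equals $m$. The detector may know more than it reports.

An informative action requires a message bounded away from zero. A truthful detector can send such a message before the change only if it sends the same message comparably often after the change. It can arrange this by continuing to run once it has found the change. If it postpones its alarm by $t$ steps, it can afford about $t$ informative messages during the $1/\varepsilon$ steps before the change, and so finds the change after about $1/(\varepsilon t)$ steps. Balancing the two delays suggests the order $\varepsilon^{-1/2}$. We prove that this is optimal and identify the constant.

### B. Context and Literature

*1) Detection from decisions.* Krishnamurthy studied quickest detection from social learners [4] and from anticipatory agents [5]. As in [1], the public belief is passed on in full, and the cost is compared with the classical one by Blackwell dominance. That precise public information slows learning is well known. Vives [6] found a cube-root rate for a fixed state, and Moscarini, Ottaviani and Smith [7] studied cascades with a changing state.

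Our proof turns truthfulness into a price on observations. This connects it to detection with observation costs [8], [9] and to square-root rules for inspection intervals [10]. Lo and Bloch [11] study a different constraint on probing, namely covertness.

*2) Information design.* Truthfulness is the constraint of Bayesian persuasion [12]. The idea of pooling exploratory histories with histories in which the designer has good news comes from Kremer, Mansour and Perry [13], Mansour, Slivkins and Syrgkanis [14], and Che and Hörner [15]. We use it directly. The new difficulty is that the news here is the change itself, and announcing it ends the process. The supply of such histories must therefore be paid for in delay.

The closest recent work we know is that of Brandl, Huang and Jain [16]. They allow the same class of messages in social learning with a fixed state and rational agents. For tail-regular signals they show that disclosure cannot restore efficient learning. In our problem, disclosure and stopping together change the exponent.

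Ely [17] and Farhadi and Teneketzis [18] study a sender who observes a change and delays revealing it in order to influence a receiver. Our detector does not observe the change, and it waits in order to reduce its own expected delay. Hu and Zhu [19] apply persuasion to hypothesis testing by a quantum decision maker.

### C. Main Results and Outline

Section II describes the decision maker and Section III the protocols. Section IV states the following results, under assumptions (A1) and (A2) below and as $\varepsilon\to0$.

1. *The optimal truthful delay* (Theorem 1). It is asymptotic to $(1-\beta)G\varepsilon^{-1/2}$, for fixed or polynomially small false alarm probability $\beta$.
2. *Explicit bounds on the constant* (Theorem 2). Their ratio tends to one as single actions become weakly informative.
3. *Public messages cannot improve the order* (Theorem 3). If messages must be correct given all earlier messages, the optimal delay at fixed $\beta$ is $\Theta(\varepsilon^{-2/3})$. The protocol of [1] attains this order.
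4. *The alarm must be postponed* (Theorem 4). At fixed $\beta$, truthful detection with delay $O(\varepsilon^{-1/2})$ requires expected posterior log-odds $\Omega(\varepsilon^{-1/2})$ at the alarm.

Section V evaluates the constant for the Prisoner's Dilemma example of [1]. Proofs are in the Appendix.

## II. Quantum Model for the Human Decision Maker

We use the model of [1], [2] with states $x\in\{1,2\}$ and $A\ge2$ actions. Given positive utilities $u(a|x)$, put
$$q_x(a)=\frac{u(a|x)^\lambda}{\sum_{a'}u(a'|x)^\lambda}.$$
A human who is shown the belief $(\eta(1),\eta(2))=(\eta,1-\eta)$ has a density operator $\rho$ on the span of the vectors $|x,a\rangle$. It evolves by
$$\dot\rho=-i(1-\alpha)[H,\rho]+\alpha\sum_{j,k}\gamma_{jk}\Big(|j\rangle\langle k|\rho|k\rangle\langle j|-\tfrac12\{|k\rangle\langle k|,\rho\}\Big).\tag{1}$$
The Hamiltonian $H$ is block diagonal, with one $A\times A$ block of ones for each state. The rates are
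$$\gamma_{(x',a'),(x,a)}=(1-\phi)\mathbf 1\{x'=x\}q_x(a')+\phi\,\eta(x')\mathbf 1\{a'=a\}.$$
The action is drawn from the steady-state distribution $\Gamma^\eta(a)=\sum_x\langle x,a|\rho|x,a\rangle$.

**(A1)** The parameters satisfy $0<\alpha\le1$, $0<\lambda<\infty$ and $0<\phi<1$, and $q_1\ne q_2$.

**Lemma 1.** *Put*
$$\omega=A(1-\alpha),\qquad \kappa=\frac{2\omega^2}{A(\alpha^2+\omega^2)},\qquad w=\frac{(1-\kappa)(1-\phi)}{1-(1-\kappa)\phi}.$$
*Under (A1),*
$$\Gamma^\eta=\eta Q_1+(1-\eta)Q_2,\qquad Q_x(a)=wq_x(a)+\frac{1-w}{A}.\tag{2}$$
*The distributions $Q_1,Q_2$ are distinct and strictly positive.*

*Proof.* See Appendix A.

We use the quantum model only through this elementary formula.

## III. Quickest Change Detection with Truthful Messages

The state $x_n$ equals $2$ before the change time $\tau^0$ and equals $1$ from then on. With $p=1-\varepsilon$, we have $\mathbb P(\tau^0=k)=\varepsilon p^{k-1}$ for $k\ge1$. Given the states, the sensor measurements are independent, with likelihoods $B_{x,y}$.

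**(A2)** The sensor alphabet is finite, all $B_{x,y}$ are positive, and the two rows of $B$ differ.

Assumptions (A1) and (A2) hold throughout. The sensor and the human are known to the detector and stay fixed as $\varepsilon\to0$. Implied constants may depend on them.

### A. Change Detection Protocol

Let $\mathcal F_n$ be generated by the detector's private randomness and the actions $a_1,\dots,a_n$. The detector commits in advance to a message rule and an $(\mathcal F_n)$-stopping time $\tau$. At each time $1\le n\le\tau$:

1. The detector sends an $\mathcal F_{n-1}$-measurable message $m_n\in[0,1]$.
2. The sensor measures $y_n$ and shows the human
$$\eta_n=\frac{m_nB_{1,y_n}}{m_nB_{1,y_n}+(1-m_n)B_{2,y_n}}.\tag{3}$$
3. The human draws $a_n\sim\Gamma^{\eta_n}$, and the detector observes $a_n$.

We set $m_n=0$ after $\tau$. A new human acts at each time, and neither the sensor nor the human sees earlier messages, measurements or actions.

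The protocol is **truthful** if, for every $n$,
$$\mathbb P(x_n=1\mid m_n,\ \tau\ge n)=m_n.\tag{4}$$
Then $\eta_n$ is the exact posterior given the time, the message, the measurement and the absence of an alarm. The protocol is **publicly truthful** if (4) holds with the conditioning extended to $m_1,\dots,m_n$. The protocol of [1] sends $m_n=\mathbb P(x_n=1\mid\mathcal F_{n-1})$, so it is publicly truthful.

The delay is $D=\mathbb E(\tau-\tau^0)^+$. Let $D^*(\varepsilon,\beta)$ be its infimum over truthful protocols with $\mathbb P(\tau<\tau^0)\le\beta$. We write $\pi_n=\mathbb P(x_n=1\mid\mathcal F_n)$ for the detector's belief and $\Lambda_n=\pi_n/(1-\pi_n)$ for its odds.

### B. Information in One Action

Let $R_{x,m}$ be the law of the action in state $x$ under message $m$. By (2) and (3),
$$R_{1,m}-R_{2,m}=v(m)(Q_1-Q_2),\qquad v(m)=m(1-m)\sum_y\frac{(B_{1,y}-B_{2,y})^2}{mB_{1,y}+(1-m)B_{2,y}}.\tag{5}$$
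Define
$$L_m=\frac{R_{1,m}}{R_{2,m}},\qquad K(m)=\mathrm{KL}(R_{2,m}\|R_{1,m}),\qquad K^+(m)=\mathrm{KL}(R_{1,m}\|R_{2,m}).$$
All action probabilities are bounded away from zero. Hence $|\log L_m|\le b_0$ for a constant $b_0$, and, uniformly in $m$,
$$K(m)\asymp K^+(m)\asymp\sum_aR_{2,m}(L_m-1)^2\asymp1-\sum_a\sqrt{R_{1,m}R_{2,m}}\asymp m^2(1-m)^2.\tag{6}$$

## IV. Characterizing the Optimal Truthful Detector

### A. The Square-Root Law

Write $c(m)=m/(1-m)$. Call a $C^2$ function $h:(0,\infty)\to\mathbb R$ *admissible* if it is nondecreasing and concave, $zh'(z)$ and $z^2h''(z)$ are bounded, and
$$\Delta_h(z,m):=h(z)-\sum_aR_{2,m}(a)\,h(zL_m(a))\le c(m)\tag{7}$$
for all $z>0$ and $0\le m<1$. Define
$$G=\sup_{h\text{ admissible}}\ \inf_{z>0}\,\big(z+h'(z)\big).\tag{8}$$

**Theorem 1.** *Assume (A1) and (A2). Let $\beta=\beta(\varepsilon)$ satisfy $\varepsilon^{k_0}\le\beta\le\beta_0$ for fixed $k_0>0$ and $\beta_0<1$. Then, as $\varepsilon\to0$,*
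$$D^*(\varepsilon,\beta)=(1+o(1))\,\frac{(1-\beta)\,G}{\sqrt\varepsilon}.\tag{9}$$

*Proof.* See Appendix C for the lower bound and Appendix D for the construction.

Informally, each use of message $m$ before the change must be matched by $c(m)$ uses after it, and each of those is one step of delay. The constant $G$ measures the best balance between this price and the time for which a change goes unnoticed.

*Remark.* The construction needs a human who responds even to small beliefs. Suppose instead that the human takes one fixed action at all small $\eta$, as an expected utility maximizer with a unique best action in state 2 does. By induction, truthfulness then forces $m_n=1-p^n$ and uninformative actions up to time $t/\varepsilon$, for a small constant $t$. At fixed $\beta<1$ the delay is therefore $\Omega(1/\varepsilon)$. This is the cascade effect of [7].

### B. Bounds on the Constant

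By (6), $K(m)/c(m)$ tends to zero at both ends of $(0,1)$. Let $I$ be its maximum, attained at $m^*$, and put $b=\max_a(-\log L_{m^*}(a))$.

**Theorem 2.** *Under (A1) and (A2),*
$$\frac{2}{\sqrt I}\le G\le\frac{2\cosh(b/2)}{\sqrt I}.\tag{10}$$
*In particular, $0<G<\infty$.*

*Proof.* See Appendix E.

Thus the relevant measure of a human-sensor pair is the information in an action per unit of announced odds.

### C. Lower Bound for Public Messages

**Theorem 3.** *Assume (A1) and (A2), and fix $\beta\in(0,1)$. Every publicly truthful protocol with false alarm probability at most $\beta$ has $D=\Omega(\varepsilon^{-2/3})$. The protocol of [1], stopped when $\pi_n\ge1-\beta$, meets the false alarm constraint and has $D=O(\varepsilon^{-2/3})$.*

*Proof.* See Appendix F.

If past messages are visible, no combination of disclosure and stopping improves on [1] by more than a constant factor.

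### D. Necessity of Postponing the Alarm

Let $\mathcal E=\mathbb E\log^+\Lambda_\tau$ be the expected evidence held by the detector at its alarm.

**Theorem 4.** *Assume (A1) and (A2), and fix $\beta\in(0,1)$. There is $c_0>0$ such that, for all small $\varepsilon$, every truthful protocol with finite delay and false alarm probability at most $\beta$ satisfies*
$$D^3\big(\mathcal E+\log(1/\varepsilon)\big)\ge c_0\,\varepsilon^{-2}.\tag{11}$$

*Proof.* See Appendix G.

We now apply these results to the Kolmogorov–Shiryaev cost used in [1]. With unit delay penalty it is $J=D+f\,\mathbb P(\tau<\tau^0)$.

**Corollary 1.** *Assume (A1) and (A2), and let $f=\varepsilon^{-\gamma}$ for a fixed $\gamma\ge2/3$.*

1. *The infimum of $J$ over truthful protocols is $(G+o(1))\varepsilon^{-1/2}$.*
2. *Every publicly truthful protocol, including the optimal policy of [1], has $J=\Omega(\varepsilon^{-2/3})$.*
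3. *Every truthful protocol that stops no later than the first time $\Lambda_n\ge f$ has $J=\Omega\big(\varepsilon^{-2/3}(\log(1/\varepsilon))^{-1/3}\big)$.*

*Proof.* See Appendix G.

Once $\Lambda_n\ge f$, one more step of delay costs at least as much in expectation as stopping. The Bellman equation of [1] therefore always stops there. A detector that also designs its messages gains a polynomial factor by committing to continue.

## V. Prisoner's Dilemma Example

The example in [1] uses $(\alpha,\lambda,\phi)=(0.812,10.495,0.9)$. The payoffs for cooperating and defecting are $(20,25)$ in state 1 and $(5,10)$ in state 2. The sensor rows are $(0.6,0.25,0.15)$ and $(0.15,0.25,0.6)$.

Lemma 1 gives $Q_1(\text{defect})\approx0.631$ and $Q_2(\text{defect})\approx0.659$. Formula (5) becomes
$$v(m)=\frac{0.151875\,m(1-m)}{0.09+0.2025\,m(1-m)}\le0.27.$$
Hence $b<0.023$, and the two sides of (10) differ by less than one part in $10^4$. Numerically, $m^*\approx0.17$, $I\approx2.7\times10^{-4}$ and $G\approx122$.

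These values describe the limit of rare changes. We claim no improvement at the particular rate $\varepsilon=0.05$ used in [1].

## VI. Conclusion

For the decision makers of [1], under (A1) and (A2) and at fixed false alarm probability, the optimal delay has order $\varepsilon^{-2/3}$ with publicly truthful messages and order $\varepsilon^{-1/2}$ with truthful private messages. We determined the leading constant in the second case and showed that attaining this order requires a postponed alarm. We have not determined whether (11) is tight for $\mathcal E$ between $\log(1/\varepsilon)$ and $\varepsilon^{-1/2}$.

## Appendix: Proofs of Theorems

The letters $C$ and $c_1$ denote positive constants that may change from line to line.

### A. Proof of Lemma 1

Let $r$ be the diagonal of a stationary density operator $\rho$. The columns of $\gamma$ sum to one, so the sum in (1) equals $\operatorname{diag}(\gamma r)-\rho$. Since $\alpha>0$, stationarity gives
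$$\rho=\int_0^\infty\alpha e^{-\alpha t}\,U_t\operatorname{diag}(\gamma r)U_t^\dagger\,dt,\qquad U_t=e^{-i(1-\alpha)Ht}.$$
As $H^2=AH$, we have $U_t=\mathrm{Id}+(e^{-i\omega t}-1)H/A$. An off-diagonal entry within a block has squared modulus $2(1-\cos\omega t)/A^2$, whose average under $\alpha e^{-\alpha t}dt$ is $\kappa/A$. Therefore
$$r(x,a)=(1-\kappa)(\gamma r)(x,a)+\frac{\kappa}{A}\sum_{a'}(\gamma r)(x,a').$$
With $s(x)=\sum_ar(x,a)$,
$$(\gamma r)(x,a)=(1-\phi)s(x)q_x(a)+\phi\,\eta(x)\Gamma^\eta(a).$$
Summing over $a$ gives $s=(1-\phi)s+\phi\eta$, so $s=\eta$. Summing over $x$ then gives
$$\Gamma^\eta=(1-\kappa)\Big[(1-\phi)\sum_x\eta(x)q_x+\phi\Gamma^\eta\Big]+\frac\kappa A,$$
which is (2). Finally, $0\le\kappa<1$ and $\phi<1$ give $0<w\le1$. ∎

### B. Change of Measure and a Drift Inequality

Let $\mathbb P_\infty$ be the law when no change occurs, and let $Z_n$ be the odds of $x_n=1$ given $\mathcal F_{n-1}$. Bayes' rule gives
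$$\Lambda_0=0,\qquad Z_n=\frac{\Lambda_{n-1}+\varepsilon}{p},\qquad\Lambda_n=Z_nL_{m_n}(a_n).\tag{12}$$
For nonnegative $\mathcal F_n$-measurable $Y$,
$$\mathbb E[Y;x_n=2]=p^n\mathbb E_\infty Y,\qquad\mathbb E[Y;x_n=1]=p^n\mathbb E_\infty[Y\Lambda_n].$$
If $Y$ is $\mathcal F_{n-1}$-measurable, $\Lambda_n$ may be replaced by $Z_n$.

For a process $Y$, write
$$\langle Y\rangle=\sum_{n\ge1}p^n\,\mathbb E_\infty[Y_n;\tau\ge n].$$
Then
$$\langle1\rangle=\frac p\varepsilon\,\mathbb P(\tau\ge\tau^0),\qquad\langle Z\rangle=D+\mathbb P(\tau\ge\tau^0)=:D'.\tag{13}$$
For a truthful protocol, (4) gives $\langle\mathbf 1\{m=1\}\rangle=0$ and, for every Borel $\psi\ge0$,
$$\langle\psi(m)\,c(m)\rangle=\langle\psi(m)\,Z\rangle.\tag{14}$$

**Lemma 2.** *Let $h$ be concave and $C^1$, with $0\le zh'(z)\le M$. Suppose $\varepsilon\le1/2$ and $D<\infty$, and put $z_n=Z_n/\sqrt\varepsilon$. Then*
$$\langle\Delta_h(z,m)\rangle\ge\sqrt\varepsilon\,\langle h'(z)\rangle-2M\big(\log(1/\varepsilon)+1+\varepsilon D'\big).\tag{15}$$

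*Proof.* We have $z_n\ge z_1=\sqrt\varepsilon/p$. Normalize $h(z_1)=0$. Then $h(z_n)\ge0$, and
$$h(t/\sqrt\varepsilon)\le M\big(\log(1/\varepsilon)+t\big)\qquad(t>0).$$
Put $\zeta_n=\Lambda_n/\sqrt\varepsilon$. Since $|h(\zeta_n)-h(z_n)|\le Mb_0$, all sums below converge absolutely, and $\langle\Delta_h\rangle=\langle h(z)\rangle-\langle h(\zeta)\rangle$.

Split $\langle h(\zeta)\rangle$ according to whether $\tau=n$ or $\tau>n$. The first part is at most
$$M\sum_np^n\mathbb E_\infty[\log(1/\varepsilon)+\Lambda_n;\tau=n]\le M\big(\log(1/\varepsilon)+1\big).$$
For the second part, $z_{n+1}\ge\zeta_n+\sqrt\varepsilon$ and concavity give
$$h(\zeta_n)\le h(z_{n+1})-\sqrt\varepsilon\,h'(z_{n+1}).$$
Shifting the index and using $\sqrt\varepsilon\,h'(z_1)\le M$, this part is at most
$$p^{-1}\langle h(z)\rangle-\sqrt\varepsilon\,\langle h'(z)\rangle+M.$$
Finally, (13) gives $(p^{-1}-1)\langle h(z)\rangle\le M(\log(1/\varepsilon)+2\varepsilon D')$. Combining these bounds proves (15). ∎

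We also record a bound for nearly uninformative messages. Since $L_m$ has mean one under $R_{2,m}$, Taylor's formula and (6) give, for $h\in C^2$,
$$\Delta_h(z,m)\le C\sup_t|t^2h''(t)|\;m^2(1-m)^2.\tag{16}$$

### C. Proof of Theorem 1: Lower Bound

Fix an admissible $h$ and put $g=\inf_z(z+h'(z))\ge0$. Consider a truthful protocol that meets the false alarm constraint and has $D<\infty$. Split the messages at $\theta=\varepsilon^{1/4}$.

For $m\le\theta$, (16) gives $\Delta_h\le C\theta\,c(m)$. For $m>\theta$ we use (7). By (14),
$$\langle\Delta_h\rangle\le C\theta D'+\langle Z\,\mathbf 1\{m>\theta\}\rangle.$$
Equation (14) also gives $\langle\mathbf 1\{m>\theta\}\rangle\le D'/\theta$. Using $h'(z)\ge g-z$ when $m\le\theta$, and $h'\ge0$ otherwise,
$$\sqrt\varepsilon\,\langle h'(z)\rangle\ge g\sqrt\varepsilon\Big(\frac{p(1-\beta)}\varepsilon-\frac{D'}\theta\Big)-\langle Z\,\mathbf 1\{m\le\theta\}\rangle.$$
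Insert both bounds into (15). The two terms containing $Z$ add up to $D'$, so
$$\big(1+O(\varepsilon^{1/4})\big)D'\ge\frac{gp(1-\beta)}{\sqrt\varepsilon}-O(\log(1/\varepsilon)).$$
The implied constants depend on $h$ but not on the protocol. Since $D\ge D'-1$, letting $\varepsilon\to0$ and then taking the supremum over $h$ proves the lower bound. ∎

### D. Proof of Theorem 1: Construction

We first find a good inspection rule for a problem in which message $m$ has price $c(m)$. We then implement that rule truthfully.

**Step 1: An inspection problem.** Fix $\delta\in(0,1/2)$. A *plan* is a deterministic rule that chooses its next instruction from the record of earlier instructions and outcomes. The instructions act on a score $z\ge0$.

- A *test* with $m\in[\delta,1-\delta]$ costs $c(m)$, draws $a\sim R_{2,m}$, and multiplies $z$ by $L_m(a)$.
- A *wait* costs $\delta z$ and then adds $\delta$ to $z$. After each wait, the plan terminates independently with probability $\delta^2$.

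Let $V(z)$ be the infimum of the expected total cost from initial score $z$, and put $g_\delta=\delta V(0)$. Always waiting has finite cost. The cost of a fixed plan is affine and nondecreasing in $z$, so $V$ is finite, concave and nondecreasing. Prescribing the first instruction gives
$$V(z)\le\delta z+(1-\delta^2)V(z+\delta),\qquad\Delta_V(z,m)\le c(m)\quad(\delta\le m\le1-\delta).\tag{17}$$
We claim that
$$\limsup_{\delta\to0}g_\delta\le G.\tag{18}$$

The first inequality in (17) gives $V(z+\delta)-V(z)\ge\delta(g_\delta-z)$. By concavity, the right derivative satisfies $V'(z)\ge g_\delta-z$.

Next, test with $m=1/2$ until the product of the likelihood ratios is at most $1/2$, and then follow a near-optimal plan for $z/2$. By Wald's identity,
$$V(z)-V(z/2)\le M_0:=\frac{\log2+b_0}{K(1/2)}.$$
Thus $zV'(z)\le2M_0$, uniformly in $\delta$.

Fix $r>0$ and a smooth probability density $\varphi$ supported in $[0,r]$. Put
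$$h(z)=\int V(ze^{-u})\varphi(u)\,du.$$
This function is smooth, concave and nondecreasing. Differentiating the convolution in the variable $\log z$ gives
$$zh'\le2M_0,\qquad|z^2h''|\le2M_0(1+\|\varphi'\|_1),\qquad h'(z)\ge e^{-r}g_\delta-z.$$
For $m\in[\delta,1-\delta]$, $h$ inherits (7) from (17). For other $m$ we have $m^2(1-m)^2\le\delta\,c(m)$, so (16) gives (7) once $\delta$ is small in terms of $\varphi$. Hence $h$ is admissible and $e^{-r}g_\delta\le G$. This proves (18).

Choose a plan whose cost from $z=0$ is at most $V(0)+1$. Let $S_w$ and $S_t$ be its expected waiting and testing costs. It uses only countably many messages.

From now on $\delta$ and the plan are fixed while $\varepsilon\to0$. A quantity is *negligible* if it is $O(\varepsilon^j)$ for every $j$.

**Step 2: A stationary search.** A *cycle* runs the plan until it terminates and then runs a *confirmation*. The confirmation tests with $m=1/2$ until the product of its likelihood ratios is at most $\delta^2$. Without a change, its expected cost is
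$$S_c\le\frac{2\log(1/\delta)+b_0}{K(1/2)}.$$
By change of measure, a confirmation that begins after the change ends with probability at most $\delta^2$.

The *search* repeats cycles. Each test takes one time step, and each wait takes $s=\lceil\delta/\sqrt\varepsilon\rceil$ steps. The state of the search consists of the record of the current cycle and the time spent in the current wait.

Without a change, this is a countable Markov chain that regenerates at the start of each cycle. The mean cycle length is $\ell=s/\delta^2+O(1)$, with $\ell\ge s/\delta^2$. We start the chain in its stationary law, which gives each state its probability of being visited in a cycle divided by $\ell$. At each time, a test then has probability $O(\sqrt\varepsilon)$, and
$$\mathbb E_\infty[c(m);\text{test}]=\frac{S_t+S_c}{\ell}\le\delta(S_t+S_c)\sqrt\varepsilon.\tag{19}$$

Suppose the outcomes switch to the laws $R_{1,m}$ at time $k$. Let $W$ count the waits that occupy some time $n\ge k$. Each such wait is followed by an unending confirmation with conditional probability at least $\delta^2/2$. Whatever the state at time $k$, therefore,
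$$\mathbb P(W>j)\le(1-\delta^2/2)^j,\tag{20}$$
and the conditional mean of $W$ is at most $2/\delta^2$. We need the sharper bound
$$\mathbb EW\le S_w+3+o(1).\tag{21}$$

The case in which time $k$ is a test contributes $o(1)$. Otherwise the current wait contributes at most $1$. Later cycles contribute at most $\delta^2\cdot2/\delta^2=2$, because the next confirmation must end first.

It remains to count later waits in the current cycle. Let $L_{j,i}$ be the product of the likelihood ratios between waits $j$ and $i$ of a cycle. The score at the start of wait $i$ is $z^{(i)}=\delta\sum_{j<i}L_{j,i}$. A record leading to wait $j$ has stationary weight $s/\ell$ times its probability in a cycle. After the change, the probability of a continuation to wait $i$ is its no-change probability multiplied by $L_{j,i}$. The contribution is therefore
$$\frac s\ell\,\mathbb E_\infty\sum_i\sum_{j<i}L_{j,i}\le\delta\,\mathbb E_\infty\sum_iz^{(i)}=S_w,$$
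where the sums run over the waits that occur. This proves (21).

**Step 3: The stopping rule.** Put
$$n_0=\lceil\varepsilon^{-7/10}\rceil,\qquad n_H=\Big\lceil\frac{\delta(S_t+S_c+1)}{\sqrt\varepsilon}\Big\rceil.$$
Let $N$ be the least integer with $p^N\le p\beta$. For small $\varepsilon$, we have $3n_0<N=O(\varepsilon^{-1}\log(1/\varepsilon))$ and $p^N\ge\varepsilon^{k_0}/4$. In particular, a negligible quantity stays negligible when multiplied by $N$ or divided by $p^n$ with $n\le N$.

The detector simulates the no-change search privately during times $1,\dots,2n_0$. Afterwards a test sends its message and uses the human's action as its outcome. Let $\xi_n$ be the log-likelihood ratio of the test at time $n$, with $\xi_n=0$ during waits. Call $n>2n_0$ a *flag* if
$$\sum_{i=j}^n\xi_i\ge\log^2(1/\varepsilon)\quad\text{for some }j\in(n-n_0,n].$$

The protocol is as follows.

1. *Warm-up.* For $n\le2n_0$, send $m_n=1-p^n$. Call the warm-up positive if $\sum_{n_0<n\le2n_0}\log L_{m_n}(a_n)\ge0$.
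2. If it is positive, *hold* at times $2n_0+1,\dots,3n_0$ and stop at $3n_0$.
3. Otherwise, search until the first flag $\sigma$. Then *hold* at times $\sigma+1,\dots,\sigma+n_H$ and stop at $\sigma+n_H$.
4. In all cases, stop at time $N$ at the latest.

Actions observed while waiting or holding are ignored. The messages at those times, chosen in Step 5, therefore do not affect the probabilities computed before then. For the analysis, extend the search indefinitely with fresh outcomes drawn according to the true state.

By (6), the product of the coefficients $\sum_a\sqrt{R_{1,m_n}R_{2,m_n}}$ over $n_0<n\le2n_0$ is at most
$$\exp(-c_1\varepsilon^2n_0^3)\le\exp(-c_1\varepsilon^{-1/10}).$$
By Markov's inequality, this bounds the probability of a positive warm-up given $\tau^0>2n_0$. It also bounds the probability of a negative warm-up given $\tau^0\le n_0$.

Under $\mathbb P_\infty$, each $\exp(\sum_{i=j}^n\xi_i)$ has mean one. A union bound shows that a flag by time $N$ has negligible $\mathbb P_\infty$-probability. The false alarm probability is thus at most $p^N$ plus a negligible term, which is at most $\beta$ for small $\varepsilon$.

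**Step 4: The delay.** Put $k=\max(\tau^0,2n_0+1)$, and let $k+T$ be the first flag at or after $k$. By stationarity, the conditional law of $(T,W)$ given $\tau^0$ does not depend on $\tau^0$.

Let $n_1=\lceil\varepsilon^{-1/4}\rceil$. After the change, the test increments are bounded and have conditional means at least $\min_{\delta\le m\le1-\delta}K^+(m)>0$. By the Azuma–Hoeffding inequality, the first $n_1$ of them sum to more than $\log^2(1/\varepsilon)$, except with negligible probability. Together with (20), this shows that, outside a negligible event,
$$T\le sW+n_1\le n_0/2.\tag{22}$$

The realized delay is at most $N$, and it vanishes if $\tau^0>N$. Outside a negligible event it is at most $T+n_H+3n_0\mathbf 1\{\tau^0\le2n_0\}$. Hence
$$D\le(1-p^N)\big(s\,\mathbb EW+n_1+n_H\big)+6\varepsilon n_0^2+o(1).$$
Here $1-p^N\le1-\beta+2\varepsilon$ and $\varepsilon n_0^2=O(\varepsilon^{-2/5})$. Using (21) and $S_w+S_t\le V(0)+1$,
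$$\limsup_{\varepsilon\to0}\frac{\sqrt\varepsilon\,D}{1-\beta}\le g_\delta+\delta(S_c+5).\tag{23}$$

**Step 5: Exact truthfulness.** The warm-up is truthful, because it reports the prior and never stops. Fix $2n_0<n\le N$. Let $t_x(m)$, $i_x$ and $r_x$ be the probabilities that $x_n=x$ and the protocol is, respectively, testing with $m$, waiting, or holding at time $n$. The following estimates are uniform in $n$.

First, $r_2$ is negligible, $i_2=(1-o(1))p^n$, and (19) gives
$$\sum_mc(m)t_2(m)\le\delta(S_t+S_c)\sqrt\varepsilon\,p^n.\tag{24}$$

Second, if $\tau^0\le n-3n_0$, then by (22) the search has ended before time $n$, except with negligible probability. Therefore
$$i_1+\sum_mt_1(m)=O(\varepsilon n_0p^n)=o(p^n).\tag{25}$$

Third,
$$r_1\ge(1-o(1))\,\varepsilon n_Hp^n.\tag{26}$$
For $n\le3n_0$, positive warm-ups give $r_1\ge(1-o(1))\varepsilon n_0$, which suffices. For $n>3n_0$, consider the changes at times $n-j$ with $1\le j\le n_0$. Each has probability at least $\varepsilon p^n$. Apart from a negligible event, such a change leaves the protocol holding at time $n$ whenever $T<j\le T+n_H$. Now (26) follows from (22), since
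$$\sum_{j=1}^{n_0}\mathbb P(T<j\le T+n_H)\ge n_H\,\mathbb P(T\le n_0/2).$$

Using fresh randomness, a holding detector sends the test message $m$ with probability $\mu(m)$, and a waiting detector sends it with probability $\nu(m)$, where
$$\mu(m)=\frac{\big(c(m)t_2(m)-t_1(m)\big)^+}{r_1-c(m)r_2},\qquad\nu(m)=\frac{\big(t_1(m)-c(m)t_2(m)\big)^+}{c(m)i_2-i_1}.$$
Since $\delta\le c(m)\le1/\delta$, both denominators are positive for small $\varepsilon$. By (24)–(26),
$$\sum_m\mu(m)\le\frac{S_t+S_c}{S_t+S_c+1}+o(1)<1,\qquad\sum_m\nu(m)=o(1).$$
So these are valid probabilities. By their definition,
$$t_1(m)+\mu(m)r_1+\nu(m)i_1=c(m)\big[t_2(m)+\mu(m)r_2+\nu(m)i_2\big].$$
Thus the histories assigned to $m$ have conditional change probability exactly $m$.

All remaining waiting and holding histories send one common message, equal to their conditional change probability. This gives (4), even if that value coincides with a test message.

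The protocol is therefore truthful and meets the false alarm constraint. Letting $\delta\to0$ in (23) and using (18) proves the upper bound in (9). ∎

### E. Proof of Theorem 2

The function $h(z)=I^{-1}\log z$ is admissible, because $\Delta_h=K(m)/I\le c(m)$. It gives $G\ge2/\sqrt I$.

Conversely, let $h$ be admissible with $g=\inf_z(z+h'(z))>0$, and put $z_*=g/(1+e^{-b})$. Let $X_j$ be the random walk from $0$ with increments $\log L_{m^*}(a)$, where $a\sim R_{2,m^*}$. Let $\sigma$ be the first time it is negative. Then $-b\le X_\sigma<0$, and Wald's identity gives $\mathbb E\sigma=\mathbb E|X_\sigma|/K(m^*)$.

By (7), $h(z_*e^{X_j})+j\,c(m^*)$ is a submartingale, and its increments are bounded. Optional stopping gives
$$h(z_*)-\mathbb Eh(z_*e^{X_\sigma})\le\frac{\mathbb E|X_\sigma|}{I}.$$
On the interval $[z_*e^{-b},z_*]$,
$$zh'(z)\ge z(g-z)\ge\frac{g^2}{4\cosh^2(b/2)}.$$
Integrating against $dz/z$, the left side of the previous inequality is at least $g^2\,\mathbb E|X_\sigma|/(4\cosh^2(b/2))$. Hence $g\le2\cosh(b/2)/\sqrt I$. ∎

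### F. Proof of Theorem 3

*Lower bound.* Let $\mathcal P_n\subset\mathcal F_{n-1}$ be generated by $m_j$ and $\mathbf 1\{\tau\ge j\}$ for $j\le n$. Public truthfulness gives
$$Y_n:=\mathbb E_\infty[Z_n\mathbf 1\{\tau\ge n\}\mid\mathcal P_n]=c(m_n)\mathbf 1\{\tau\ge n\}.$$
By (12),
$$p\,\mathbb E_\infty[Y_{n+1}\mid\mathcal P_n]\le Y_n+\varepsilon.$$
So $p^jY_{k+j}+\varepsilon(T-j)$, for $0\le j\le T$, is a nonnegative supermartingale. Since $m_n\le Y_n$, the maximal inequality gives
$$\mathbb P_\infty\Big(\max_{k\le n<k+T}m_n\ge\theta\Big)\le\frac{\mathbb E_\infty Y_k+\varepsilon T}{p^T\theta}.$$

Let $E_k$ be the event that $\tau\ge k+T$ and $m_n<\theta$ for all $k\le n<k+T$. Within this block, replace the messages by zero from the first one that is at least $\theta$. The replacement never occurs on $E_k$. For the modified protocol, (6) bounds the divergence through time $k+T-1$, between no change and a change at $k$, by $CT\theta^2$. Pinsker's inequality yields
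$$\mathbb P(E_k\mid\tau^0=k)\ge\mathbb P_\infty(E_k)-C\theta\sqrt T.$$

Average over $k$ with weights $\varepsilon p^{k-1}$. By (13),
$$\sum_k\varepsilon p^{k-1}\mathbb P_\infty(\tau\ge k+T)\ge1-\beta-\varepsilon T,\qquad\sum_k\varepsilon p^{k-1}\mathbb E_\infty Y_k=\frac{\varepsilon D'}p.$$
Hence
$$\frac DT\ge\mathbb P(\tau\ge\tau^0+T)\ge1-\beta-\varepsilon T-\frac{\varepsilon(D'+T)}{p^{T+1}\theta}-C\theta\sqrt T.$$
Take $\theta=\varepsilon^{1/3}$ and $T=\lfloor t\varepsilon^{-2/3}\rfloor$. If $D\le(1-\beta)T/2$, the right side is at least $1-\beta-2t-C\sqrt t-o(1)$. For a small fixed $t$ this exceeds $(1-\beta)/2$, a contradiction.

*Upper bound.* Put $s=\varepsilon^{1/3}$ and
$$\Phi(t)=\frac{t^2}{2s^2(t+s)}.$$
Then $\Phi'(0)=0$, $\Phi''(t)=(t+s)^{-3}$, and $0\le\Phi\le1/(2s^2)$ on $[0,1]$.

At a belief $\pi<1-\beta$, the protocol of [1] sends $m=\pi+\varepsilon(1-\pi)$. The next belief $\pi'$ has conditional mean $m$ and satisfies $\pi'\le e^{b_0}m$. By (6) and $1-m\ge p\beta$, its conditional variance is at least $c_1m^4$.

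The drift of $\Phi$ is the sum of the two nonnegative terms $\Phi(m)-\Phi(\pi)$ and $\mathbb E\Phi(\pi')-\Phi(m)$.

- If $\pi\le s$, the first is at least $\varepsilon\beta\,\Phi'(\pi)\ge\beta\pi/8$.
- If $\pi>s$, the second is at least $c_1m^4/(e^{b_0}m+s)^3$, which is at least a constant times $\pi$.

Summing the drift up to $\tau$ gives
$$D=\mathbb E\sum_{n<\tau}\pi_n\le Cs^{-2}=C\varepsilon^{-2/3}.$$
In particular $\tau$ is finite almost surely, and $\mathbb P(\tau<\tau^0)=\mathbb E(1-\pi_\tau)\le\beta$. ∎

### G. Proofs of Theorem 4 and Corollary 1

*Theorem 4.* We may assume $D\le1/\varepsilon$. Put $\mathcal E'=\mathcal E+\log(1/\varepsilon)$. On the event $\tau\ge\tau^0$, (12) gives
$$\Lambda_\tau\ge\varepsilon\prod_{n=\tau^0}^\tau L_{m_n}(a_n).$$
Take logarithms and expectations on this event. The increments are bounded and $D'<\infty$, so we obtain $\langle ZK^+(m)\rangle\le\mathcal E'$.

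By (14), (6) and the Cauchy–Schwarz inequality,
$$\langle K(m)\rangle=\Big\langle Z\,\frac{K(m)}{c(m)}\Big\rangle\le C\langle Z\,m(1-m)\rangle\le C\sqrt{D'\mathcal E'},$$
where $K/c$ is taken to be zero at $m=0$.

Lemma 2 with $h=\log$, followed by $\langle1/Z\rangle\ge\langle1\rangle^2/\langle Z\rangle$, gives
$$\langle K(m)\rangle\ge\frac{p^2(1-\beta)^2}{\varepsilon D'}-C\log(1/\varepsilon).$$
By Theorem 1, $D\ge\log(1/\varepsilon)\ge1$ for small $\varepsilon$. Thus $\log(1/\varepsilon)\le\sqrt{D'\mathcal E'}$ and $D'\le2D$. The last two displays now give $1/(\varepsilon D)\le C\sqrt{D\mathcal E'}$, which is (11). ∎

*Corollary 1.* Theorem 1 with $\beta=\varepsilon^\gamma$ gives the upper bound in part 1. Any protocol with $J\le2G\varepsilon^{-1/2}$ has false alarm probability at most $2G\varepsilon^{\gamma-1/2}=o(1)$, so Theorem 1 also gives the lower bound.

For parts 2 and 3, a false alarm probability above $1/2$ already costs at least $\varepsilon^{-2/3}/2$. Otherwise apply Theorem 3 or Theorem 4 with $\beta=1/2$. In part 3, (12) gives $\Lambda_\tau\le e^{b_0}(f+\varepsilon)/p$, so $\mathcal E=O(\log(1/\varepsilon))$. ∎
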